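# A SHARP MEAN RATE FOR THE PRESERVATION OF CONVERGENCE OF CONVEX SETS IN FINITE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** McLinden and Bergstrom proved that a linear transformation preserves convergence of convex sets if its nullspace meets the recession cone of the limit set only at the origin. We show that, on average over the transformation, no condition on the limit set is needed and the rate is linear. Project a nonempty closed convex subset of $\mathbb R^n$ onto a uniformly random subspace of dimension $m<n$. Then perturb the set and the projection by $\varepsilon$ in the worst possible way, measuring sets by the cones they generate in $\mathbb R^{n+1}$. The expected truncated Hausdorff distance between the two images is at most an absolute constant times $\min\{1,\sqrt{m(n-m)}\,\varepsilon\}$, and this order is attained. A bound linear in $\varepsilon$ also holds in the mean after Gaussian noise is added to any given transformation. For a fixed transformation, we determine exactly when convergence is preserved.

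**1. Introduction.** When a convex problem is solved by approximation, one needs to know how errors in the data pass through the operations that build the problem. Many of these operations reduce to taking a linear image of a convex set. The central theorem of McLinden and Bergstrom [7, Theorem 3] says that this operation is continuous at a pair $(A,C)$ when no direction of recession of $C$ lies in the nullspace of $A$. Later quantitative versions have constants that depend on the pair and may be arbitrarily large.

Our main result, Theorem 3, is an estimate whose constant does not depend on the set. It holds for every nonempty closed convex set, with no recession condition, in the mean over a random orthogonal projection. Up to an absolute factor, it is sharp in the size of the perturbation, in the radius of the ball where the images are compared, and in both dimensions. Some averaging is unavoidable: for a fixed pair, the recession condition is necessary unless the image is the whole space.

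In §2 we fix the distances to be used and review earlier work. Fixed transformations are treated in §3, where the first-order error is shown to be governed by the shadow boundary of the set. The main theorem occupies §4. It rests on a dimension-free estimate for tangent lines, proved in §5. In §6 the random projection is replaced by a Gaussian perturbation of a given transformation. Consequences for sums of sets and images of functions appear in §7.

**2. Definitions and background results.** Convergence of sets is in the Painlevé–Kuratowski sense. We write $N(A)$, $A^*$ and $\|A\|$ for the nullspace, adjoint and operator norm of a linear transformation $A:\mathbb R^n\to\mathbb R^m$. The letters $C,C'$ denote nonempty closed convex sets, and $0^+C$ is the recession cone of $C$. Put $\langle x\rangle=\|(x,1)\|$.

Let $K(C)\subset\mathbb R^{n+1}$ be the closed cone generated by $C\times\{1\}$. It consists of the positive multiples of the points of $C\times\{1\}$, together with $0^+C\times\{0\}$. Let $\delta(C,C')$ be the least number such that each unit vector in either of the cones $K(C),K(C')$ lies within that distance of the other cone. This is the metric of Walkup and Wets [14], applied to these cones. One has $C_\alpha\to C$ if and only if $\delta(C_\alpha,C)\to0$; see [11, 4.25, 4.46, 4.47].

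Images are compared by a truncated Hausdorff distance. For nonempty sets $S,S'$ and $\rho\ge1$, put

$$d_\rho(S,S')=\min\Big\{\rho,\ \max\Big\{\sup_{y\in S,\ \|y\|<\rho}\operatorname{dist}(y,S'),\ \sup_{y\in S',\ \|y\|<\rho}\operatorname{dist}(y,S)\Big\}\Big\}.$$

Here and below, the supremum of an empty set of nonnegative numbers is $0$. The quantity $d_\rho$ depends only on the closures of the sets, and $S_\alpha\to\operatorname{cl}S$ if and only if $d_\rho(S_\alpha,S)\to0$ for every $\rho\ge1$ [11, 4.10].

We study the *worst-case error*

$$\Omega_\rho(A,C;\varepsilon)=\sup d_\rho(AC,A'C'),$$

where the supremum is over all pairs $(A',C')$ such that

$$\|A'-A\|+(\|A\|+\rho)\,\delta(C,C')\le\varepsilon. \tag{2.1}$$

Thus $\Omega_\rho(A,C;\varepsilon)\to0$ as $\varepsilon\to0$, for every $\rho$, exactly when $A_\alpha\to A$ and $C_\alpha\to C$ always imply $A_\alpha C_\alpha\to\operatorname{cl}AC$. Nothing is lost by taking the $C_\alpha$ closed, since passing to closures changes none of these limits.

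**THEOREM 1.** *If $A_\alpha\to A$, $C_\alpha\to C$ and $N(A)\cap0^+C=\{0\}$, then $A_\alpha C_\alpha\to AC$.*

This is the convergence assertion of [7, Theorem 3]. Under its hypothesis $AC$ is closed [10, Theorem 9.1]. For extensions and quantitative versions, see Azé and Penot [2], Penot and Zălinescu [9], Rockafellar and Wets [11, Chapter 4], and Royset [12, Theorem 3.5]. These require a coercivity or qualification condition, or a radius within which the relevant image points have preimages.

Two lines of work concern typical transformations. Borwein and Moors [3] for cones, and Dinh and Pham [4] for convex sets, show that closedness of the image is stable outside a $\sigma$-porous set of transformations. They give no rates. Amelunxen and Bürgisser [1, Theorem 1.2] show, for a pointed closed convex cone with interior and $n\ge3$, that the Grassmann condition number of a random $m$-dimensional subspace exceeds $t>n^{3/2}$ with probability less than $6\sqrt{m(n-m)}/t$.

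The last result is the closest antecedent of ours. However, a tail of order $1/t$ is not integrable. Averaging an error bound of the form $\min\{1,\varepsilon\times\text{condition number}\}$ against such a tail gives $\varepsilon\log(1/\varepsilon)$. The preimage radius really has a tail this heavy, already for the subspace in Example 1 below. We avoid the logarithm, and all restrictions on $C$, by estimating the shadow boundary directly.

Throughout, $c$ denotes a positive absolute constant that may change from line to line. We make no attempt to keep it small. The symbol $\chi_k$ denotes a random variable distributed as the norm of a standard Gaussian vector in $\mathbb R^k$. The suprema we integrate are suprema of Borel functions over Polish parameter spaces, hence universally measurable.

**3. Images of sets under a fixed transformation.** The *shadow boundary* of $C$ under $A$ is

$$\Sigma=\{x\in C\mid Ax\text{ is a boundary point of }AC\}.$$

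The following elementary result contains Theorem 1 and supplies its converse. A linear rate in (b) is in keeping with the estimates cited above; the point of (b) is to identify the constant.

**THEOREM 2.** *Write $\Omega(\varepsilon)=\Omega_\rho(A,C;\varepsilon)$.*

(a) *If $AC=\mathbb R^m$, then $\Omega(\varepsilon)=0$ for all small $\varepsilon$.*

(b) *If $N(A)\cap0^+C=\{0\}$, then*

$$\sup_{x\in\Sigma,\ \|Ax\|<\rho}\|x\|\le\liminf_{\varepsilon\to0}\frac{\Omega(\varepsilon)}\varepsilon\le\limsup_{\varepsilon\to0}\frac{\Omega(\varepsilon)}\varepsilon\le\sup_{x\in\Sigma,\ \|Ax\|\le\rho}\langle x\rangle<\infty.$$

(c) *If neither hypothesis holds, then $\inf_{\varepsilon>0}\Omega(\varepsilon)>0$ for all large $\rho$.*

We need one lemma, which will serve again in §4. Given $C,\rho,\varepsilon$, define

$$\mathcal V=\{(p,a)\in\mathbb R^n\times[-\rho,\rho]\mid p\cdot x\le a+2\varepsilon\langle x\rangle\ \text{ for all }x\in C\}.$$

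This set is closed and convex, contains $(0,0)$, and does not depend on $A$.

**LEMMA 1.** *If $0<\tau<\Omega_\rho(A,C;\varepsilon)$, then there are $(z,\lambda)\in K(C)$, a unit vector $v$, and numbers $a$ and $\nu\ge1$ such that $(A^*v,a)\in\mathcal V$ and*

$$(1-\varepsilon)\nu\le\|(z,\lambda)\|\le\nu, \tag{3.1}$$

$$\|Az\|\le\rho+\varepsilon\nu,\qquad v\cdot Az\ge a-\varepsilon\nu,\qquad\rho|\lambda-1|\le\varepsilon\nu, \tag{3.2}$$

$$\tau\le(1+\tau/\rho)\varepsilon\nu\le2\varepsilon\nu. \tag{3.3}$$

PROOF. Choose $(A',C')$ satisfying (2.1) with $d_\rho(AC,A'C')>\tau$. In particular $\tau<\rho$.

Suppose that one of the points $(z,\lambda)\in K(C)$ and $(z',\lambda')\in K(C')$ has norm $\nu$, and that the other is its nearest point in the other cone. Then both have norm at most $\nu$, and their distance is at most $\delta(C,C')\nu\le\varepsilon\nu$. Writing $Az-A'z'=A(z-z')+(A-A')z'$, we obtain

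$$\|Az-A'z'\|+\rho|\lambda-\lambda'|\le\varepsilon\nu. \tag{3.4}$$

Assume first that some $x'\in C'$ has $\|A'x'\|<\rho$ and $\operatorname{dist}(A'x',AC)>\tau$. Separation gives a unit vector $v$ such that $v\cdot Ax\le a-\tau$ on $C$, where $a=v\cdot A'x'$. Hence $(A^*v,a)\in\mathcal V$. Let $\nu=\langle x'\rangle$, and let $(z,\lambda)$ be the point of $K(C)$ nearest to $(x',1)$. Then (3.1) and (3.2) hold. Also

$$a-\|Az-A'x'\|\le v\cdot Az\le\lambda(a-\tau)\le a-\tau+(\rho+\tau)|\lambda-1|,$$

which with (3.4) gives (3.3).

Otherwise, some $z\in C$ has $\|Az\|<\rho$ and $\operatorname{dist}(Az,A'C')>\tau$. Choose a unit vector $v$ such that $v\cdot A'x'\le a-\tau$ on $C'$, where $a=v\cdot Az$. For any $x\in C$, let $(z',\lambda')$ be the point of $K(C')$ nearest to $(x,1)$. By (3.4),

$$v\cdot Ax\le\lambda'(a-\tau)+\|Ax-A'z'\|\le a-\tau+(1+\tau/\rho)\varepsilon\langle x\rangle.$$

So $(A^*v,a)\in\mathcal V$. Take $\lambda=1$ and $\nu=\langle z\rangle$. Then (3.1) and (3.2) are clear, and the choice $x=z$ gives (3.3). $\square$

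PROOF OF THEOREM 2. (a) Choose finitely many points of $C$ whose images have a convex hull containing the ball of radius $\rho+1$ about $0$. As $\varepsilon\to0$, the distances from these points to the sets $C'$ allowed by (2.1) tend uniformly to zero. Hence $A'C'$ contains the ball of radius $\rho$ when $\varepsilon$ is small.

(b) By the hypothesis and compactness, there is $\beta>0$ such that $\|Az\|+\lambda\ge\beta\|(z,\lambda)\|$ on $K(C)$. This shows that the last supremum is finite. It also shows that in Lemma 1 we have $\beta(1-\varepsilon)\nu\le\rho+1+2\varepsilon\nu$, so $\nu$ stays bounded as $\varepsilon\to0$.

If the upper limit is positive, apply Lemma 1 along a sequence for which $\varepsilon\to0$ and $\tau/\varepsilon$ tends to that limit. We may assume that $z,v,a$ converge. By (3.1) and (3.2), $\lambda\to1$, $z\to x\in C$, $\nu\to\langle x\rangle$ and $\|Ax\|\le\rho$. The limits of $v$ and $a$ satisfy $v\cdot Ax\ge a\ge v\cdot A\bar x$ for all $\bar x\in C$. Thus $x\in\Sigma$. By (3.3), $\tau\to0$ and $\lim\tau/\varepsilon\le\langle x\rangle$.

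For the lower bound, let $0\ne x\in\Sigma$ with $\|Ax\|<\rho$, and let $v$ be an outer unit normal to $AC$ at $Ax$. Put $A'y=Ay+\varepsilon(x\cdot y)v/\|x\|$. Then $\operatorname{dist}(A'x,AC)=\varepsilon\|x\|$, and $\|A'x\|<\rho$ for small $\varepsilon$.

(c) Since $AC$ is convex and is not $\mathbb R^m$, there is $y\notin\operatorname{cl}AC$. Take $x_0\in C$ and a unit vector $u\in N(A)\cap0^+C$. For large $t$, the transformation

$$A_tx=Ax+\frac{u\cdot x}{u\cdot x_0+t}\,(y-Ax_0)$$

sends $x_0+tu\in C$ to $y$, and $A_t\to A$ as $t\to\infty$. Hence $\Omega(\varepsilon)\ge\min\{\rho,\operatorname{dist}(y,AC)\}$ whenever $\rho>\|y\|$. $\square$

**4. Images of sets under a random projection.** We now state the main result. It places no condition on $C$ beyond being nonempty, closed and convex. Since the supremum defining $\Omega_\rho$ stands inside the expectation, the perturbation may be chosen after the projection is known.

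**THEOREM 3.** *Let $1\le m<n$, put $M=\sqrt{m(n-m)}$, and let $P$ be uniformly distributed over the $m\times n$ matrices with orthonormal rows. Then for all $\rho\ge1$ and $\varepsilon>0$,*

$$c^{-1}\rho\min\{1,M\varepsilon\}\ \le\ \sup_C\ \mathbf E\,\Omega_\rho(P,C;\varepsilon)\ \le\ c\,\rho\min\{1,M\varepsilon\},$$

*where $c$ is an absolute constant.*

One consequence is that convergence of convex sets is always preserved in the mean, with no loss in the rate.

**COROLLARY 3A.** *For all nonempty closed convex $C,C'\subset\mathbb R^n$ and all $\rho\ge1$,*

$$\mathbf E\,d_\rho(PC,PC')\le c\,M\rho^2\,\delta(C,C').$$

PROOF. If $C\ne C'$, take $A'=P$ and $\varepsilon=2\rho\,\delta(C,C')$ in (2.1). $\square$

The proof of Theorem 3 has two ingredients. The first replaces the shadow boundary by an approximate version suited to finite perturbations. Let $Z(A)$ be the compact set of all $x\in\mathbb R^n$ such that

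$$\|Ax\|\le2\rho,\qquad\varepsilon\|x\|\le\rho, \tag{4.1}$$

$$p\cdot x-a'\le8\varepsilon\|x\|\quad\text{for all }(p,a')\in\mathcal V, \tag{4.2}$$

$$v\cdot Ax-a\ge-4\varepsilon\|x\|\quad\text{for some }v,a\text{ with }\|v\|=1,\ (A^*v,a)\in\mathcal V. \tag{4.3}$$

Put $\zeta(A)=\sup\{\|x\|\mid x\in Z(A)\}$.

**LEMMA 2.** *For every $A$, one has $\Omega_\rho(A,C;\varepsilon)\le8\rho\varepsilon+4\varepsilon\zeta(A)$.*

PROOF. Suppose $8\rho\varepsilon<\tau<\Omega_\rho(A,C;\varepsilon)$, and apply Lemma 1. We have $\varepsilon<1/8$, and $\nu>4$ by (3.3). Therefore

$$\nu\ge\|z\|\ge\|(z,\lambda)\|-\lambda\ge(1-2\varepsilon)\nu-1\ge\nu/2.$$

Put $\eta=\min\{\varepsilon\nu,\rho\}$, $\theta=\eta/(\varepsilon\nu)$ and $x=\theta z$. Then

$$\varepsilon\|x\|\le\eta\le2\varepsilon\|x\|,\qquad\tau\le2\eta,\qquad(1-\theta)\rho\le\eta.$$

From (3.2) we get $\|Ax\|\le2\rho$ and $v\cdot Ax\ge\theta a-\eta\ge a-2\eta$. If $(p,a')\in\mathcal V$, then by homogeneity and continuity

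$$p\cdot z\le\lambda a'+2\varepsilon\|(z,\lambda)\|\le a'+3\varepsilon\nu,$$

so $p\cdot x\le\theta a'+3\eta\le a'+4\eta$. Thus $x\in Z(A)$ and $\tau\le4\varepsilon\|x\|$. $\square$

The second ingredient concerns a line that has Gaussian direction, passes near the origin, and is nearly tangent to a convex set. It bounds the mean parameter of the farthest possible point of contact.

**THEOREM 4.** *Let $k\ge2$ and $\rho,\varepsilon>0$. Let $V$ be any set of pairs $(w,a)$ with $w$ a unit vector in $\mathbb R^k$ and $|a|\le\rho$. Call $r\in(0,\rho/\varepsilon]$ critical for $g\in\mathbb R^k$ if there are $x\in\mathbb R^k$ and $(v,a)\in V$ such that*

$$\|x-rg\|\le\rho,\qquad|v\cdot g|<\varepsilon,\qquad\sup_{(w,a')\in V}(w\cdot x-a')<v\cdot x-a+\varepsilon r. \tag{4.4}$$

*Let $\kappa(g)$ be the supremum of the numbers critical for $g$. If $g$ is standard Gaussian, then $\mathbf E\,\kappa(g)\le c\rho$, with $c$ absolute.*

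This is proved in §5. We shall also use the bounds

$$\mathbf P\{\tfrac12\le\sqrt k\,u_1\le2\}\ge c^{-1},\qquad\mathbf P\{\tfrac12\sqrt k\le\chi_{k+1}\le2\sqrt k\}\ge c^{-1}, \tag{4.5}$$

where $u$ is uniform on the unit sphere of $\mathbb R^k$. They hold because each probability is positive for every $k\ge1$ and has a positive limit.

PROOF OF THE UPPER BOUND IN THEOREM 3. Since $\Omega_\rho\le\rho$, Lemma 2 reduces the task to proving $\mathbf E\,\zeta(P)\le cM\rho$.

The set $Z(P)$ depends only on the row space $L$ of $P$. Choose $u$ uniformly on the unit sphere of $L^\perp$. Put $L^+=L+\mathbb Ru$ and $g=\chi_{m+1}u$, with $\chi_{m+1}$ independent of $(L,u)$. By rotation invariance, given $L^+$, the vector $g$ is standard Gaussian in $L^+$. Apply Theorem 4 in $L^+$ to

$$V=\{(w,a)\in\mathcal V\mid w\in L^+,\ \|w\|=1\},$$

with $400\rho$ and $100M\varepsilon$ in place of $\rho$ and $\varepsilon$. Averaging over $L^+$ gives $\mathbf E\,\kappa(g)\le c\rho$.

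Now fix $L$ with $\zeta(P)\ge4\rho$, and choose $x\in Z(P)$ of norm $\zeta(P)$. By (4.1), the component of $x$ in $L^\perp$ has norm at least $\|x\|/2$. By (4.5), with conditional probability at least $c^{-1}$, the number $r=(u\cdot x)/\chi_{m+1}$ satisfies

$$\frac{\|x\|}{8M}\le r\le\frac{4\|x\|}M.$$

In that event $12\varepsilon\|x\|<100M\varepsilon r\le400\rho$.

Let $x^+$ be the orthogonal projection of $x$ on $L^+$. Then $\|x^+-rg\|=\|Px\|\le2\rho$, and $w\cdot x^+=w\cdot x$ for $w\in L^+$. With $v,a$ as in (4.3), the pair $(P^*v,a)$ belongs to $V$, and $P^*v\cdot g=0$. By (4.2) and (4.3), the point $x^+$ and this pair satisfy (4.4). So $r$ is critical for $g$.

It follows that $\mathbf E[\kappa(g)\mid L]\ge\zeta(P)/(cM)$ whenever $\zeta(P)\ge4\rho$. Hence $\mathbf E\,\zeta(P)\le4\rho+cM\rho$. $\square$

The lower bound in Theorem 3 is attained by a subspace.

EXAMPLE 1. Let $C=\mathbb R^m\times\{0\}$, so that $PC=\mathbb R^m$ almost surely. Suppose that $L$ contains a unit vector $P^*v$ whose projection $p$ on $C$ has norm at most $\varepsilon$. Then $A'x=Px-(p\cdot x)v$ maps $C$ into $v^\perp$, and $\|A'-P\|\le\varepsilon$. Hence $\Omega_\rho(P,C;\varepsilon)=\rho$.

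To estimate the probability of this, realize $L$ as the row space of a standard Gaussian matrix $(G_1,G_2)$, with $G_1$ square. Let $s_1$ be the least singular value of $G_1$. Choose a unit vector $y$, depending only on $G_1$, with $\|G_1^*y\|=s_1$. The vector $(G_1^*y,G_2^*y)$ lies in $L$, and $\|G_2^*y\|$ is a $\chi_{n-m}$ variable independent of $G_1$. So the probability is at least $\mathbf P\{s_1\le\varepsilon\chi_{n-m}\}$. This is at least $c^{-1}\min\{1,M\varepsilon\}$, by the classical estimate (cf. Edelman [5])

$$\mathbf P\{s_1\le t/\sqrt m\}\ge c^{-1}\min\{1,t\}.$$

For completeness we verify that estimate. It is clear for $m=1$. For $m\ge2$, write $G_1=(g_1,G_0)$ and $g_1=G_0q+\xi e$, where $e$ is a unit normal to the range of $G_0$. Then $s_1\le|\xi|/\|q\|$, and $\xi$ is standard normal and independent of $q$. Given $G_0$, the vector $q$ is centered Gaussian with covariance $(G_0^*G_0)^{-1}$. By rotation invariance, $\|q\|^2$ is distributed as an independent $\chi_{m-1}^2$ times the first diagonal entry of this matrix. That entry is the inverse squared distance from one column of $G_0$ to the span of the others, so it is distributed as $\chi_2^{-2}$. Hence $\mathbf P\{\|q\|\ge\sqrt m\}\ge c^{-1}$, and the estimate follows.

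Since $\Omega_\rho=\rho$ with probability at least of order $\varepsilon$, the example also shows that no $L^p$ norm of $\Omega_\rho$ with $p>1$ admits a bound linear in $\varepsilon$.

**5. Tangent lines with Gaussian direction.** This section proves Theorem 4. Dividing $x$, $r$ and $a$ by $\rho$, we may take $\rho=1$. We may also take $V$ finite and nonempty. Indeed, let finite sets $V_j$ increase to a dense subset of $V$. Because the last two inequalities in (4.4) are strict, a number critical for $V$ is critical for $V_j$ when $j$ is large. Fatou's lemma then applies. Finally, among pairs with the same $w$, only the one with least $a$ matters.

We therefore have a finite set $W$ of unit vectors and numbers $a_w\in[-1,1]$. Put

$$\ell_w(y)=w\cdot y-a_w,\qquad b=\max_{w\in W}\ell_w,\qquad B_w=b-\ell_w,\qquad D_w=\{B_w=0\}.$$

The cells $D_w$ cover $\mathbb R^k$ and overlap in null sets. Each $B_w$ is nonnegative and convex. Since $b$ is 1-Lipschitz,

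$$t\mapsto B_w(y+tw)\ \text{ is nonincreasing.} \tag{5.1}$$

In particular $D_w+tw\subset D_w$ for $t\ge0$.

Let $\gamma_{w,\sigma}$ be the centered Gaussian measure on $w^\perp$ with covariance $\sigma^2I$. For $z\in w^\perp$, define

$$\omega_w(z)=\min\Big\{1,\ \max_{e\in w^\perp,\ \|e\|\le250}B_w(4z+45w+e)\Big\}.$$

This measures the failure of $b$ to remain affine farther from the origin. Put

$$F_w=\{z\in w^\perp\mid z+9w\in D_w\},\qquad Q(\sigma)=\sum_w\int_{F_w}\omega_w\,d\gamma_{w,\sigma}.$$

Lemma 3 shows that tangency at scale $\sigma$ confines $\sigma g$ to a layer whose thickness is controlled by $\omega_w$. Lemmas 4 and 5 show that these thicknesses are summable over all scales. Integration along the rays in (5.1) is an idea from Nazarov's work on Gaussian perimeter [8]. Controlling near-tangencies by the total bending of a convex surface is in the spirit of Ewald, Larman and Rogers [6].

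**LEMMA 3.** *Suppose that $r$ is critical for $g$ and $r/3\le\sigma\le r/2$. Then $\sigma g=z+tw$ for some $w\in W$, $z\in F_w$ and $t$ with*

$$|t|\le3\omega_w(z)+5\varepsilon r.$$

PROOF. Take $x,v$ from (4.4). Put $y=\sigma g$, $\theta=r/\sigma\in[2,3]$ and $\eta=\varepsilon r\le1$. Then $\|x-\theta y\|\le1$ and $\theta|v\cdot y|\le\eta$. For every $w\in W$, the inequality $\ell_w(x)\le\ell_v(x)+\eta$ gives

$$\theta\,w\cdot y\le\theta\,v\cdot y+\eta+4\le6.$$

Also $\ell_v(y)\ge-3/2$. So every $w$ in the set $U=\{w\in W\mid\ell_w(y)\ge\ell_v(y)\}$ satisfies

$$|w\cdot y|\le3,\qquad\ell_w(y)\le\ell_v(y)+6. \tag{5.2}$$

Let $w_1$ maximize $\ell_w(y)$ over $W$. We choose $u,w\in U$ as follows.

*Case 1: some $u\in U$ has $|u\cdot w_1|\le1/\sqrt2$.* Take this $u$ and $w=w_1$. Then $y\in D_w$.

*Case 2: there is no such $u$.* Split $U$ into two classes according to the sign of the inner product with $w_1$. Inner products are positive within a class and negative between the classes. Take $u=v$, and let $w$ maximize $\ell_w(y)$ over the class of $v$. For $w'$ in the other class, (5.2) gives

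$$\ell_{w'}(y+6w)\le\ell_{w'}(y)\le\ell_v(y)+6\le\ell_w(y+6w).$$

Every remaining $w'\in W$ has $\ell_{w'}(y)\le\ell_w(y)$, and hence $\ell_{w'}(y+6w)\le\ell_w(y+6w)$. So $y+6w\in D_w$.

In either case write $y=z+tw$ with $z\in w^\perp$. Then $|t|\le3$, and $z\in F_w$ by (5.1). The angle $\beta$ between $u$ and $w$ is at most $3\pi/4$. So the affine function $\Delta=\ell_u-\ell_w$ has Lipschitz constant

$$\|u-w\|=\frac{\sin\beta}{\cos(\beta/2)}\le3\sin\beta.$$

Note that $\Delta\le B_w$ and $\|4z+45w-4y\|\le57$. Take $e$ of norm $250$ along the projection of $u$ on $w^\perp$, or $e=0$ if $u=w$. Since $250-3\cdot57=79$, we find

$$\omega_w(z)\ge\min\{1,\ \Delta(4y)+79\sin\beta\}. \tag{5.3}$$

In Case 1, $\sin\beta\ge1/\sqrt2$ and $\Delta(4y)=4\Delta(y)-3\Delta(0)\ge-30$. Hence $\omega_w(z)=1$, and the claim follows from $|t|\le3$.

In Case 2, put $s=(v-w)\cdot y$ and $q=\eta+3\sin\beta$. From $\Delta(x)\ge-\eta$ we get $\Delta(\theta y)\ge-q$. Since $\Delta(y)\le0$, it follows that $(\theta-1)s\ge-q$, and so $s\ge-q$. Considering the two signs of $s$ separately gives

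$$\Delta(4y)\ge-q+(4-\theta)s\ge|s|-4q.$$

As $|t|\le|s|+\eta$, (5.3) yields $\omega_w(z)\ge\min\{1,|t|-5\eta\}$. Together with $|t|\le3$, this proves the claim. $\square$

Next let $g,h$ be independent standard Gaussian vectors in $\mathbb R^k$, and put $\phi(r)=b(h+rg)$. This function is convex and piecewise affine. Let $\phi'$ be its right derivative and $\mu$ the measure $d\phi'$. For fixed $r\ge1$ we use the notation

$$\sigma=\sqrt{1+r^2},\qquad y=h+rg,\qquad u=(g-rh)/\sigma. \tag{5.4}$$

Then $y/\sigma$ and $u$ are independent standard Gaussian vectors, and $\sigma^2g=ry+\sigma u$.

**LEMMA 4.** *One has*

$$\mathbf E\int_{\{r>1\,\mid\,8\le\phi(r)\le46\}}r^2\,d\mu(r)\le c.$$

PROOF. Fix a smooth $\psi\ge0$ that equals $1$ on $[8,46]$ and is supported in $[7,47]$. The intercept $\iota(r)=\phi(r)-r\phi'(r)$ is piecewise constant, with jump $-r\mu(\{r\})$ at $r$. Put

$$H(r)=r\psi(\phi)(2+\iota),\qquad J(r)=(2+\iota)\big(\psi(\phi)+r\phi'\psi'(\phi)\big).$$

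Then for $R>1$,

$$\int_{(1,R]}r^2\psi(\phi)\,d\mu=H(1)-H(R)+\int_1^RJ(r)\,dr. \tag{5.5}$$

All terms are integrable, since $|\phi'|\le\|g\|$ and $|\iota|\le\|h\|+1$.

Fix $r\ge1$ and use (5.4). Almost surely $y$ lies in exactly one cell $D_w$. Put $t=w\cdot y$ and $\xi=w\cdot u$. Given $y$, the variable $\xi$ is standard normal. With $q=2-a_w+t/\sigma^2$ we have

$$\phi=t-a_w,\qquad r\phi'=\frac{r^2t}{\sigma^2}+\frac{r\xi}\sigma,\qquad2+\iota=q-\frac{r\xi}\sigma.$$

On the support of $\psi(t-a_w)$, we have $6\le t\le48$ and $1\le q\le27$. Since $\mathbf E[H(r)\mid y]=rq\,\psi(t-a_w)$, it follows that $\mathbf EH(R)\ge0$ and $\mathbf EH(1)\le c$.

Regard $q$ as a function of $t$, and set

$$\Theta_w(t)=\frac{r^2}{\sigma^2}(qt-1)\,\psi(t-a_w).$$

This function is smooth, nonnegative, bounded by $c$, and supported in $[6,48]$. On that interval the derivative of $qt-1$ is at least $q$. Therefore

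$$\mathbf E[J(r)\mid y]=q\,\psi(t-a_w)+\frac{r^2}{\sigma^2}(qt-1)\,\psi'(t-a_w)\le\Theta_w'(t)+\frac c{\sigma^2}. \tag{5.6}$$

Let $f_\sigma$ be the centered normal density of variance $\sigma^2$, and put $m_w(t)=\gamma_{w,\sigma}\{z\mid z+tw\in D_w\}$. By (5.1), $m_w$ is nondecreasing, so $\int(\Theta_wf_\sigma)'\,m_w\,dt\le0$. Hence

$$\int\Theta_w'\,m_wf_\sigma\,dt\le\frac1{\sigma^2}\int t\,\Theta_w\,m_wf_\sigma\,dt\le\frac c{\sigma^2}\,\mathbf P\{y\in D_w\}.$$

Summing over $w$ and using (5.6), we get $\mathbf EJ(r)\le c/(1+r^2)$. Now take expectations in (5.5) and let $R\to\infty$. $\square$

**LEMMA 5.** *One has $\int_2^\infty Q(\sigma)\,\sigma^{-1}d\sigma\le c$.*

PROOF. Fix $\sigma\ge2$, put $r=\sqrt{\sigma^2-1}$, and use (5.4). Let $r'=r+3\sigma^2/r\le5r$ and $\lambda=3\sigma/r\in[3,4]$. Then

$$h+r'g=4y+\lambda u.$$

For $w\in W$, write $y=z+tw$ and $u=u'+\xi w$ with $z,u'\in w^\perp$. The variables $z,t,u',\xi$ are independent. Let $\mathcal E_w$ be the event

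$$z\in F_w,\qquad9\le t\le10,\qquad0\le\xi\le1,\qquad B_w(4z+45w+\lambda u')\ge\omega_w(z).$$

The set of $e\in w^\perp$ with $B_w(4z+45w+e)<\omega_w(z)$ is open and convex, and it omits a point of norm at most $250$. Its complement therefore contains a half-space at distance at most $250$ from the origin. So, given $z$, the last condition in $\mathcal E_w$ has probability at least $c^{-1}$. Consequently

$$\mathbf P(\mathcal E_w\mid z)\ge\frac1{c\sigma}\qquad(z\in F_w). \tag{5.7}$$

Suppose that $\mathcal E_w$ occurs. By (5.1), $y\in D_w$. Also $w\cdot(h+r'g)=4t+\lambda\xi\in[36,44]$, so (5.1) gives $B_w(h+r'g)\ge\omega_w(z)$. Thus the convex function $s\mapsto B_w(h+sg)$ takes its minimum $0$ at $r$, and has a first point $r''\in[r,r']$ at which it equals $\omega_w(z)$. Its second derivative is $\mu$, so its slope on $[r,r'']$ is at most $\mu([r,r''])$.

On $[r,r'']$ we have $8\le\ell_w(h+sg)\le45$, and hence $8\le\phi(s)\le46$. It follows that

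$$\omega_w(z)\le4r\,\mu\{s\in[r,5r]\mid8\le\phi(s)\le46\}.$$

The events $\mathcal E_w$ are disjoint up to null sets, because $\mathcal E_w$ forces $y\in D_w$. With (5.7) we conclude that

$$\frac{Q(\sigma)}\sigma\le c\,r\ \mathbf E\,\mu\{s\in[r,5r]\mid8\le\phi(s)\le46\}.$$

Integrate over $\sigma\ge2$, using $d\sigma\le dr$ and Tonelli's theorem. The result is at most a constant times the expectation in Lemma 4. $\square$

PROOF OF THEOREM 4. Let $\sigma\ge2$. The sets $F_w+[9,\infty)w$ lie in the respective cells $D_w$, so their probabilities under the law of $\sigma g$ sum to at most $1$. Hence $\sum_w\gamma_{w,\sigma}(F_w)\le c$.

Let $\pi(\sigma)$ be the probability that some $r\in[2\sigma,3\sigma]$ is critical for $g$. The density of $w\cdot\sigma g$ is at most $1/\sigma$, so Lemma 3 gives

$$\pi(\sigma)\le\frac2\sigma\sum_w\int_{F_w}(3\omega_w+15\varepsilon\sigma)\,d\gamma_{w,\sigma}\le c\Big(\frac{Q(\sigma)}\sigma+\varepsilon\Big).$$

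If $r\ge6$ is critical, the event defining $\pi(\sigma)$ occurs for all $\sigma\in[r/3,r/2]$. This interval has length $r/6$ and lies in $[2,1/\varepsilon]$. By Lemma 5, therefore,

$$\mathbf E\,\kappa(g)\le6+6\int_{2\le\sigma\le1/\varepsilon}\pi(\sigma)\,d\sigma\le c.\qquad\square$$

**6. Random perturbation of a given transformation.** Often the transformation is prescribed, and it may fall under case (c) of Theorem 2. Any positive amount of Gaussian noise then restores a linear rate in the mean. We do not claim that the dimensional factor below is optimal.

**THEOREM 5.** *Let $A_0:\mathbb R^n\to\mathbb R^m$ be any linear transformation, let $s>0$, and let $G$ be an $m\times n$ matrix with independent standard normal entries. Then for every $C$, every $\rho\ge1$ and every $\varepsilon>0$,*

$$\mathbf E\,\Omega_\rho(A_0+sG,C;\varepsilon)\le c\Big(1+\frac{\sqrt{mn}}s\Big)\rho\,\varepsilon.$$

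We test against one direction at a time, as Sankar, Spielman and Teng [13] do for the norm of an inverse matrix. For a unit vector $u$ and $\Lambda\ge1$, put

$$\zeta_{u,\Lambda}(A)=\sup\{\|x\|\mid x\in Z(A),\ \|x\|\le\Lambda\,u\cdot x\le4\|x\|\}.$$

**LEMMA 6.** *Let $Ax=A_1x+s(u\cdot x)g$, where $A_1$ is fixed and $g$ is standard Gaussian in $\mathbb R^m$. Then $\mathbf E\,\zeta_{u,\Lambda}(A)\le c\sqrt m\,\Lambda\rho/s$.*

PROOF. Define $S:\mathbb R^n\to\mathbb R^{m+1}$ by $Sx=(-A_1x,\ s\,u\cdot x)$. Apply Theorem 4 to

$$V=\{(w,a)\mid\|w\|=1,\ (S^*w,a)\in\mathcal V\},$$

with $200\rho$ and $\varepsilon'=25\Lambda\varepsilon/s$ in place of $\rho$ and $\varepsilon$. This set does not depend on $g$.

Let $x\ne0$ be as in the definition of $\zeta_{u,\Lambda}(A)$, with $v,a$ from (4.3). For $\lambda\in[1/2,2]$ put $r=s(u\cdot x)/\lambda$. Then

$$Sx-r(\lambda g,\lambda)=(-Ax,0),\qquad r\ge\frac{s\|x\|}{2\Lambda},\qquad12\varepsilon\|x\|<\varepsilon'r\le200\rho.$$

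The vector $\tilde w=(-v,\ v\cdot g)$ is orthogonal to $(g,1)$, has norm at least $1$, and satisfies $S^*\tilde w=A^*v$. Since $\mathcal V$ is convex and contains the origin, $(\tilde w,a)/\|\tilde w\|$ belongs to $V$. By (4.3), its affine function is at least $-4\varepsilon\|x\|$ at $Sx$. By (4.2), every affine function from $V$ is at most $8\varepsilon\|x\|$ there. So $r$ is critical for $(\lambda g,\lambda)$, and

$$\kappa(\lambda g,\lambda)\ge f(g):=\frac s{2\Lambda}\,\zeta_{u,\Lambda}(A)\qquad(1/2\le\lambda\le2).$$

Let $\varphi$ be the standard Gaussian density on $\mathbb R^m$. Theorem 4 and a change of variables give

$$\int f(g)\int_{1/2}^2\lambda^m\varphi(\lambda g)\,d\lambda\,dg\le c\rho.$$

In the inner integral, substitute $\lambda^2=1\pm t$ with $0\le t\le1/(2\sqrt m)$. By the inequality of arithmetic and geometric means,

$$(1+t)^{m/2}e^{-t\|g\|^2/2}+(1-t)^{m/2}e^{t\|g\|^2/2}\ge2(1-t^2)^{m/4}\ge1.$$

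So the inner integral is at least $\varphi(g)/(8\sqrt m)$, and $\mathbf Ef(g)\le c\sqrt m\,\rho$. $\square$

PROOF OF THEOREM 5. Put $A=A_0+sG$ and $\Lambda=2\sqrt n$. For each unit vector $u$, the vector $Gu$ is standard Gaussian and independent of the restriction of $G$ to $u^\perp$. Conditioning on that restriction, Lemma 6 gives $\mathbf E\,\zeta_{u,\Lambda}(A)\le c\sqrt{mn}\,\rho/s$.

For fixed $A$, apply (4.5) in the direction of a point of $Z(A)$ of greatest norm. This shows that the average of $\zeta_{u,\Lambda}(A)$ over the unit sphere is at least $\zeta(A)/c$. Hence $\mathbf E\,\zeta(A)\le c\sqrt{mn}\,\rho/s$, and Lemma 2 finishes the proof. $\square$

**7. Addition of sets and images of functions.** In these operations, part of the transformation is fixed by the operation itself. It is enough to average over the remaining part. Below, $dT$ is Lebesgue measure on a space of matrices, $\theta>0$ is fixed, and $c'$ depends only on $\theta$ and the dimensions.

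**THEOREM 6.** *Let $J:\mathbb R^k\to\mathbb R^m$ be a linear isometric embedding. For $T:\mathbb R^n\to\mathbb R^m$, put $A_T(x,x')=Tx+Jx'$. Then for every nonempty closed convex $C\subset\mathbb R^{n+k}$, every $\rho\ge1$ and every $\varepsilon>0$,*

$$\int_{\|T\|\le\theta}\Omega_\rho(A_T,C;\varepsilon)\,dT\le c'\rho\,\varepsilon.$$

PROOF. Let $\|T\|\le\theta$, and let $(x,x')\in Z(A_T)$ have norm $\nu\ge4\rho$. By (4.1), $\|x'\|\le2\rho+\theta\|x\|$, so $\nu\le2(1+\theta)\|x\|$. Hence there are a signed coordinate vector $u=\pm(e_i,0)$ and a positive integer $\Lambda\le2(1+\theta)\sqrt n+1$ such that

$$\nu\le\Lambda\,u\cdot(x,x')\le2\nu.$$

Thus $\zeta(A_T)\le4\rho+\sum\zeta_{u,\Lambda}(A_T)$, the sum being over these finitely many pairs $(u,\Lambda)$.

When $T$ is standard Gaussian, each summand has expectation at most $c'\rho$, by Lemma 6 applied to the $i$th column. Lebesgue measure on $\{\|T\|\le\theta\}$ is at most $c'$ times Gaussian measure. The result now follows from Lemma 2. $\square$

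**COROLLARY 6A.** *For nonempty closed convex sets $C,C',D,D'\subset\mathbb R^n$ and $\rho\ge1$, with $T$ ranging over the $n\times n$ matrices,*

$$\int_{\|T\|\le\theta}d_\rho(TC+D,\ TC'+D')\,dT\le c'\rho^2\,\delta(C\times D,\ C'\times D').$$

PROOF. Apply Theorem 6 to $C\times D$, with $J=I$ and $\varepsilon=(1+\theta+\rho)\,\delta(C\times D,C'\times D')$. $\square$

For a function $f$ on $\mathbb R^n$ and a transformation $Tx=(Ax,\ p\cdot x)$ into $\mathbb R^m\times\mathbb R$, define the optimal value function

$$f_T(y)=\inf\{f(x)+p\cdot x\mid Ax=y\}.$$

**COROLLARY 6B.** *For closed proper convex functions $f,g$ on $\mathbb R^n$ and $\rho\ge1$,*

$$\int_{\|T\|\le\theta}d_\rho(\operatorname{epi}f_T,\ \operatorname{epi}g_T)\,dT\le c'\rho^2\,\delta(\operatorname{epi}f,\ \operatorname{epi}g).$$

PROOF. Take $J\mu=(0,\mu)$ in Theorem 6. The set $\operatorname{epi}f_T$ has the same closure as $A_T(\operatorname{epi}f)$, and likewise for $g$. Now choose $\varepsilon=(1+\theta+\rho)\,\delta(\operatorname{epi}f,\operatorname{epi}g)$. $\square$

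The average over the linear term $p$ cannot be dropped.

EXAMPLE 2. Let $m<n$ and fix $p=0$. The functions $x\mapsto x_1/\alpha$ converge to the zero function in the sense of epigraphs. For almost every $A$, the transformation is onto and $N(A)$ contains a vector with nonzero first coordinate. The optimal value functions of the sequence are then identically $-\infty$, while that of the limit is identically $0$.

REFERENCES

1. D. Amelunxen and P. Bürgisser, *Probabilistic analysis of the Grassmann condition number*, Found. Comput. Math. **15** (2015), 3–51.
2. D. Azé and J.-P. Penot, *Operations on convergent families of sets and functions*, Optimization **21** (1990), 521–534.
3. J. M. Borwein and W. B. Moors, *Stability of closedness of convex cones under linear mappings*, J. Convex Anal. **16** (2009), 699–705; II, J. Nonlinear Anal. Optim. **1** (2010), 1–7.
4. S. T. Dinh and T. S. Pham, *Stability of closedness of closed convex sets under linear mappings*, arXiv:2001.07896.
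5. A. Edelman, *Eigenvalues and condition numbers of random matrices*, SIAM J. Matrix Anal. Appl. **9** (1988), 543–560.
6. G. Ewald, D. G. Larman and C. A. Rogers, *The directions of the line segments and of the r-dimensional balls on the boundary of a convex body in Euclidean space*, Mathematika **17** (1970), 1–20.
7. L. McLinden and R. C. Bergstrom, *Preservation of convergence of convex sets and functions in finite dimensions*, Trans. Amer. Math. Soc. **268** (1981), 127–142.
8. F. Nazarov, *On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure*, Geometric Aspects of Functional Analysis, Lecture Notes in Math., vol. 1807, Springer, Berlin, 2003, pp. 169–187.
9. J.-P. Penot and C. Zălinescu, *Continuity of usual operations and variational convergences*, Set-Valued Anal. **11** (2003), 225–256.
10. R. T. Rockafellar, *Convex analysis*, Princeton Univ. Press, Princeton, N. J., 1970.
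11. R. T. Rockafellar and R. J.-B. Wets, *Variational analysis*, Springer, Berlin, 1998.
12. J. O. Royset, *Stability and error analysis for optimization and generalized equations*, SIAM J. Optim. **30** (2020), 752–780.
13. A. Sankar, D. A. Spielman and S.-H. Teng, *Smoothed analysis of the condition numbers and growth factors of matrices*, SIAM J. Matrix Anal. Appl. **28** (2006), 446–476.
14. D. W. Walkup and R. J.-B. Wets, *Continuity of some convex-cone-valued mappings*, Proc. Amer. Math. Soc. **18** (1967), 229–235.
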